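# The sustained growth gap between on-line portfolio selection algorithms based on linear learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** On-line portfolio; Linear learning; Exponentiated gradient; Universal portfolio; Growth rate

## Abstract

The linear-learning class LF(δ) of Zhang, Zhang, Yang and Xu lets the investor choose each update coefficient from an interval of length $O(\delta^2)$, and all choices have the same regret bound. We ask how much faster one choice can grow than another on the same market. For $N$ stocks with price relatives in $[r,1]$, we determine the largest sustained gap (the lower limit of the average daily difference in logarithmic wealth) in the limit $\delta\to0$. It equals

$$\frac{1}{1+r}\ln\frac{N-1}{1+(N-2)r}-\frac{r}{1+r}\ln\frac{r+N-2}{(N-1)r}.$$

This value is zero for two stocks, is positive for all $N\ge3$ and $0<r<1$, and tends to $\ln(N-1)$ as $r\to0$. On suitably constructed markets it is approached by the two ends of the interval, one of which is exponentiated gradient, and either end can be made the winner. For $N\ge3$, a gap linear in the horizon remains under the learning rate that makes both algorithms universal.

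## 1. Introduction

On-line portfolio selection makes no statistical assumption about prices. Following Cover [1], an algorithm is called universal if its growth rate is asymptotically at least that of the best constant rebalanced portfolio (BCRP). Helmbold et al. [2] obtained this guarantee with the exponentiated gradient (EG) update. Zhang et al. [3] extended EG to a class LF(δ), in which each weight is multiplied by an arbitrary number from a short interval and the weights are then normalized. They noted that the difference between the resulting portfolios was unknown. In experiments with two and three stocks, they found it negligible.

In this paper, we determine how large that difference can be. Universality bounds the wealth of each member from below, so it leaves open whether one member can run away from another. We prove that, for a fixed lower bound $r$ on the normalized price relatives and small δ, the answer depends on the number of stocks. With two stocks, all members have the same growth rate up to $O(\delta)$ on every market. With three or more, there are markets on which the left and right ends of the interval have growth rates that differ by a constant. We compute the best such constant as $\delta\to0$. As $r\to0$, it corresponds to a wealth factor of $N-1$ per day, although the update coefficients agree to first order in δ.

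The lower bound rests on a steering property: the market can apply, approximately, any determinant-one linear map to the difference between the logarithmic weights of two members. The matching upper bound holds for arbitrary choices of coefficients. It uses a potential built from a one-sided power divergence between the two portfolios.

Section 2 fixes the notation and reviews related work. Section 3 constructs a market that separates two members. Section 4 proves the matching bounds. Section 5 gives numerical values, and Section 6 concludes.

## 2. Formal notations and literature review

Fix $N\ge2$ and $0<r<1$. As in [3], a vector of price relatives is *admissible* if $\mathbf x\in[r,1]^N$ and $\max_i x_i=1$. A *market* is an infinite sequence $\mathbf x^0,\mathbf x^1,\dots$ of admissible vectors. A sequence of portfolios $\mathbf w=\{\mathbf w^t\}$ has daily return $p_t=\mathbf w^t\cdot\mathbf x^t$ and wealth $S_T(\mathbf w)=\prod_{t<T}p_t$. It is a *member* of LF(δ) if $\mathbf w^0$ is uniform and

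$$w_i^{t+1}=\frac{w_i^tc_i^t}{\sum_kw_k^tc_k^t},\qquad e^{\delta x_i^t/p_t}\le c_i^t\le1+(e^{\delta/p_t}-1)x_i^t. \tag{1}$$

We write $\mathbf v$ for a second member and $q_t$ for its daily return. The *sustained growth gap* of the class is

$$\Gamma_N(r,\delta)=\sup\ \liminf_{T\to\infty}\frac1T\ln\frac{S_T(\mathbf w)}{S_T(\mathbf v)},$$

where the supremum is over all markets and all pairs of members. Put

$$m=N-1,\qquad \alpha=\frac{1+(m-1)r}{m},\qquad \beta=\frac{1+(m-1)/r}{m},\qquad h=h_N(r)=-\frac{\ln\alpha+r\ln\beta}{1+r}.$$

Note that $\alpha+r\beta=1+r$. For $N=2$ we have $\alpha=\beta=1$ and $h=0$. For $N\ge3$ we have $\alpha<1<\beta$, and $h>0$ by strict concavity of the logarithm. Constants depend only on $N$ and $r$ unless stated otherwise, and δ is always sufficiently small.

By Theorem 4.1 of [3], the logarithmic wealth of every member is at least that of BCRP minus $\ln N/\delta+\delta T/(8r^2)$. Comparison with the uniform portfolio gives

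$$\Gamma_N(r,\delta)\le\ln\frac{N}{1+(N-1)r}+O(\delta). \tag{2}$$

Later regret bounds for related updates [4,5] also control the wealth only from below.

Intervals of the form (1) come from prediction with expert advice [6,7]. For linear losses and a fixed regularizer, regret is nonnegative [8], so no-regret algorithms of that kind have asymptotically equal average loss. Guzmán et al. [9] showed that linearized updates can have negative linear regret on convex losses. That result compares one algorithm with a fixed action. Schlisselberg et al. [10] showed that inexact entropic updates can have linear regret, whereas all the updates in (1) keep their regret bound.

The closest work is that of Vansover-Hager et al. [11], who proved that mirror descent can be exponentially sensitive to its initialization. Their three-dimensional example uses a specially designed regularizer, and their entropic lower bound needs a small initial weight. Our amplification step shares their idea of composing nearly linear maps along a reference trajectory. Here, however, both runs start from the uniform portfolio, three stocks suffice, and the result is a sharp constant for the long-run difference in performance.

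Finally, the small-δ limit of (1) is the lottery model of population ecology [12]. The estimates (7) and (8) below are invasion-rate computations of the kind used for that model [13].

## 3. The rules LF$_\tau$(δ) and a separating market

For $\tau\in[0,1]$, let $\mathrm{LF}_\tau(\delta)$ take $c_i^t$ to be $1-\tau$ times the left end of (1) plus $\tau$ times the right end. Thus $\tau=0$ is EG, and $\tau=0,\frac12,1$ are the three rules tested in [3].

**Lemma 3.1.** *For any member, put $\xi_i=x_i^t/(\mathbf w^{t+1}\cdot\mathbf x^t)$. Then $|\xi_i-1|\le(1-w_i^{t+1})/r$, and*

$$\ln w_i^{t+1}-\ln w_i^t=\delta(\xi_i-1)+O\big(\delta^2(1-w_i^{t+1})\big)=\delta(x_i^t/p_t-1)+O(\delta^2). \tag{3}$$

*For $\mathrm{LF}_\tau(\delta)$ we also have*

$$\ln c_i^t=\frac{\delta x_i^t}{p_t}+\frac{\tau\delta^2x_i^t(1-x_i^t)}{2p_t^2}+O(\delta^3). \tag{4}$$

**Proof.** Taylor expansion of the two ends gives (4). It also gives $\ln c_i^t=\delta x_i^t/p_t+O(\delta^2)=\delta\xi_i+O(\delta^2)$ for every member. Now use

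$$\frac{w_i^{t+1}}{w_i^t}=1+\sum_{k\ne i}w_k^{t+1}\Big(\frac{c_i^t}{c_k^t}-1\Big),\qquad \xi_i-1=\sum_{k\ne i}w_k^{t+1}(\xi_i-\xi_k),$$

and take logarithms. □

In the rest of this section $N\ge3$, and $\mathbf w,\mathbf v$ are generated by $\mathrm{LF}_\tau(\delta)$ and $\mathrm{LF}_{\tau'}(\delta)$ with $\tau\ne\tau'$. Both rules are deterministic, so a market defined in terms of their current portfolios is still a fixed sequence.

The steps of the construction are:

- *Seeding.* Use the second-order term in (4) to create a difference of order δ.
- *Amplification.* Enlarge the difference until $\mathbf v$ holds almost only stock $N$ and $\mathbf w$ holds almost none of it.
- *Rounds.* Let stocks $1,\dots,m$ rise and fall in turn, while stock $N$ stays close to their average.

Let $V=\mathbb R^N/\mathbb R\mathbf 1$, with norm $\|\mathbf y\|=\max_i y_i-\min_i y_i$. We call $\mathbf z=\ln\mathbf w\in V$ the *position* and $\mathbf d=\ln\mathbf w-\ln\mathbf v$ the *difference*. As a vector of $\mathbb R^N$, the difference satisfies $\min_i d_i\le0\le\max_i d_i$. Hence $|d_i|\le\|\mathbf d\|$.

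A *run* $(\mathbf x,U)$ repeats $\mathbf x$ until the sum of the numbers $\delta/p_t$ reaches $U$. It lasts at most $U/\delta+1$ days. By (3), the new position and difference satisfy

$$\mathbf z'=\mathbf z+U\mathbf x+O_U(\delta)\ \text{ in }V,\qquad \mathbf d'=\mathbf d+\gamma\mathbf x+O_U(\delta)\ \text{ in }\mathbb R^N, \tag{5}$$

for a scalar γ. Since $\mathbf d'$ has a nonpositive and a nonnegative coordinate, $|\gamma|\le\|\mathbf d\|/r+O_U(\delta)$.

One useful run is a *transport*. Suppose $\|\mathbf z\|,\|\mathbf z^*\|\le Z$ and $\varepsilon>0$. Take $U=2Z/\min\{\varepsilon r,1-r\}$, and let $\mathbf x$ be the admissible representative of $(\mathbf z^*-\mathbf z)/U$. This run brings the position within $C\delta$ of $\mathbf z^*$ and changes the difference by at most $\varepsilon\|\mathbf d\|+C\delta$. Here $C$ also depends on $Z$ and ε.

**Lemma 3.2.** *Let $L\in SL(V)$ and $\varepsilon,D>0$. There is $C=C(N,r,L,\varepsilon,D)$ such that, for all small δ, the following holds. From any state with $\|\mathbf z\|\le1$ and $\|\mathbf d\|\le D$, at most $C/\delta$ admissible days lead to a state with*

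$$\|\mathbf z'\|\le1,\qquad \|\mathbf d'-L\mathbf d\|\le\varepsilon\|\mathbf d\|+C\delta.$$

**Proof.** The maps for which the assertion holds for all ε and $D$ are closed under composition. It suffices to treat

$$L\mathbf d=\mathbf d+y(d_i-d_j)\mathbf e_k,\qquad i,j,k\text{ distinct},\quad |y|\le(1-r)/2.$$

Indeed, in the coordinates $d_l-d_N$, the maps with $j=N$ are elementary transvections, and their products give all of $SL(V)$.

Assume $\varepsilon\le(1-r)/2$. Let $\mathbf x$ be the admissible multiple of $\mathbf 1+y\mathbf e_k-\varepsilon\mathbf e_i$. For a large $K$, put $U=2K/(x_j-x_i)$. Transport to the position

$$z_i^*=K,\qquad z_j^*=0,\qquad z_l^*=-K-U\quad(l\ne i,j),$$

then perform the run $(\mathbf x,U)$, and then transport to $0$.

Let $\mathbf d$ and $\mathbf d'$ now denote the differences just before and just after the middle run. By (5), $\|\mathbf d'\|\le\|\mathbf d\|/r+O_U(\delta)$. Thus, for small δ, both norms are bounded in terms of $D$ and $r$, independently of $K$.

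Before the run, $z_i$ exceeds every other coordinate by at least $K-1$. After it, the same holds for $z_j$. We can therefore choose $K$ so that both members put weight at least $1-\varepsilon$ on stock $i$ before the run, and on stock $j$ after it. Before the run this gives

$$|d_i|\le2|w_i-v_i|\le2\sum_{l\ne i}\max\{w_l,v_l\}|d_l|\le4\varepsilon\|\mathbf d\|.$$

Similarly, $|d_j'|\le4\varepsilon\|\mathbf d'\|$. Coordinate $j$ of (5) now yields

$$\gamma x_j=d_i-d_j+O(\varepsilon\|\mathbf d\|)+O_U(\delta).$$

Since $\mathbf x/x_j=\mathbf 1+y\mathbf e_k-\varepsilon\mathbf e_i$, we obtain $\mathbf d'=L\mathbf d+O(\varepsilon\|\mathbf d\|)+O_U(\delta)$ in $V$. The two transports add errors of the same form. Rescaling ε completes the proof. □

Call a state *$M$-separated* if

$$w_N\le e^{-M},\qquad 1-v_N\le e^{-M},\qquad |\ln w_i-\ln w_k|\le1\quad(i,k\le m).$$

**Lemma 3.3.** *For every $M>0$ there is $C=C(N,r,\tau,\tau',M)$ such that, for all small δ, an $M$-separated state can be reached from the uniform start in at most $C\delta^{-1}\ln(1/\delta)$ days.*

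**Proof.** Put $M'=M+1+\ln m$. Since $\dim V\ge2$, the group $SL(V)$ acts transitively on nonzero vectors. By compactness of the unit sphere, there is a finite subset of $SL(V)$ that contains, for each $\mathbf d\ne0$, a map with

$$\big\|L\mathbf d+4\|\mathbf d\|\mathbf e_N\big\|\le\|\mathbf d\|/3.$$

Apply Lemma 3.2 to these maps with $\varepsilon=1/3$ and $D=5M'$, and let $C_1$ be the largest constant obtained. Whenever $\|\mathbf z\|\le1$ and $3C_1\delta\le\|\mathbf d\|\le5M'$, one such step gives $\|\mathbf z'\|\le1$ and

$$3\|\mathbf d\|\le\|\mathbf d'\|\le5\|\mathbf d\|,\qquad d_k'-d_N'\ge3\|\mathbf d\|\quad(k\le m). \tag{6}$$

*Seeding.* On each day, give price relative $1$ to whichever of stocks 1 and 2 has the smaller weight under $\mathbf w$, breaking ties arbitrarily. Give $r$ to the other one, and $(1+r)/2$ to all remaining stocks. The functional $\ell(\mathbf y)=2y_3-y_1-y_2$ vanishes on $\mathbf 1$ and on these price vectors. By (4), the daily increment of $\ell(\mathbf d)$ is

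$$\frac{(1-r)^2\delta^2}{4}\Big(\frac{\tau}{p_t^2}-\frac{\tau'}{q_t^2}\Big)+O(\delta^3).$$

While $\|\mathbf d\|<3C_1\delta$, we have $|p_t-q_t|\le6C_1\delta$. For small δ, the increment therefore has the sign of $\tau-\tau'$ and size at least $|\tau-\tau'|(1-r)^2\delta^2/8$.

Since $|\ell(\mathbf d)|\le2\|\mathbf d\|$, the norm of $\mathbf d$ reaches $3C_1\delta$ within $C_2/\delta$ days, for a constant $C_2$ independent of δ. It overshoots by $O(\delta)$. At that time $z_1-z_2=O(\delta)$, $\ell(\mathbf z)=O(C_2\delta)$, and $z_l=z_3$ for $l\ge3$. Hence $\|\mathbf z\|\le1$.

*Amplification.* Repeat (6), and stop after the first step that begins with $\|\mathbf d\|\ge M'$. This takes $O(\ln(1/\delta))$ steps. It leaves $\|\mathbf d\|\le25M'$ and $d_k-d_N\ge3M'$ for $k\le m$.

Now transport to $-M'\mathbf e_N$ with $\varepsilon=1/50$, which changes $\mathbf d$ by at most $M'$. The first $m$ coordinates of $\mathbf z$ then differ by at most 1. For $k\le m$, we have $\ln(w_N/w_k)\le1-M'$ and $\ln(v_k/v_N)\le1-M'$. The state is $M$-separated. □

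## 4. Competitive analysis within the class LF(δ)

We first show that a separated state can be maintained forever, to the advantage of $\mathbf w$.

**Theorem 4.1.** *Let $N\ge3$, $0<r<1$ and $\varepsilon>0$, and let $\tau\ne\tau'$ belong to $[0,1]$. There are $\delta_0,C>0$, depending on these parameters, with the following property. For every $0<\delta\le\delta_0$ there is a market on which $\mathbf w=\mathrm{LF}_\tau(\delta)$ and $\mathbf v=\mathrm{LF}_{\tau'}(\delta)$ satisfy*

$$\ln\frac{S_T(\mathbf w)}{S_T(\mathbf v)}\ge(h-\varepsilon)T-\frac C\delta\ln\frac1\delta\qquad\text{for all }T.$$

**Proof.** Fix a small $\eta>0$, put $K=\eta^{-4}$, and assume $\delta\le\eta^2$. For $i\le m$, define two price vectors as follows.

| | Stock $i$ | Other stocks $k\le m$ | Stock $N$ |
|---|---|---|---|
| $\mathbf x^{i,+}$ | $1$ | $r$ | $\alpha(1+\eta)$ |
| $\mathbf x^{i,-}$ | $r$ | $1$ | $r\beta-\eta$ |

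They are admissible for small η, because α and $r\beta$ lie in $(r,1)$. Let

$$Y=\ln w_i-\max_{k\le m,\ k\ne i}\ln w_k.$$

*Excursion $i$* repeats $\mathbf x^{i,+}$ until $Y\ge K$, and then repeats $\mathbf x^{i,-}$ until $Y\le0$. A *round* consists of excursions $1,\dots,m$.

Each day changes $Y$ by $\pm\delta(1-r)/p_t+O(\delta^2)$. The other stocks $k\le m$ receive equal coefficients, so the ratios of their weights do not change. Consequently, if the first $m$ logarithmic weights of $\mathbf w$ differ by at most 1 before an excursion, they do so after it. A round starting in such a state lasts $O(K/\delta)$ days. During it, each logarithmic weight of either member changes by at most $C_3K$.

Put $M=C_3K+2\ln(1/\eta)$, and suppose a round starts in an $M$-separated state. Throughout the round, $w_N\le\eta^2$ and $1-v_N\le\eta^2$. Thus $q_t=x_N^t+O(\eta^2)$.

Write $n=K/((1-r)\delta)$. In excursion $i$, only $O(\ln(1/\eta)/\delta)=O(\eta^2n)$ days have $Y\le2\ln(1/\eta)$. On all other days, $p_t=x_i^t+O(\eta^2)$. It follows that the excursion has $n(1+O(\eta^2))$ days of type $+$ and $rn(1+O(\eta^2))$ days of type $-$.

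By (3) and $\alpha+r\beta=1+r$, one excursion changes $\ln w_N$ by

$$\delta n\big[\alpha(1+\eta)-1+r(\beta-\eta/r-1)+O(\eta^2)\big]=\delta n\big[-(1-\alpha)\eta+O(\eta^2)\big]<0. \tag{7}$$

For $k\le m$, we have $\sum_ix_k^{i,+}=m\alpha$ and $\sum_ix_k^{i,-}=mr\beta$. Hence one round changes $\ln v_k$ by

$$m\delta n\Big[\frac1{1+\eta}-1+r\Big(\frac{r\beta}{r\beta-\eta}-1\Big)+O(\eta^2)\Big]=m\delta n\big[-(1-1/\beta)\eta+O(\eta^2)\big]<0. \tag{8}$$

The round therefore ends in an $M$-separated state, and rounds can be repeated indefinitely.

Each round lasts $mn(1+r)(1+O(\eta^2))$ days and increases the logarithmic wealth ratio by

$$mn\big[-\ln\alpha-r\ln\beta+O(\eta)\big].$$

This is at least $h-\varepsilon$ per day when η is small. Use Lemma 3.3 to reach the first $M$-separated state. The preparation and a final unfinished round take at most $C\delta^{-1}\ln(1/\delta)$ days, and on each of them $\ln(p_t/q_t)\ge\ln r$. The theorem follows. □

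For the upper bound, let $\mathbf w,\mathbf v$ be positive portfolios, let $\mathbf x$ be admissible, and let $P\ge1$. Define

$$\xi_i=\frac{x_i}{\mathbf w\cdot\mathbf x},\qquad s=\frac{\mathbf w\cdot\mathbf x}{\mathbf v\cdot\mathbf x},\qquad \lambda_i=\frac{v_i}{w_i},\qquad u_i=w_i\lambda_i^P,\qquad \omega=1+P(s-1),$$

$$J=\{j:\lambda_j>1\},\qquad F=\sum_{j\in J}(u_j-w_j),\qquad \Theta=\max_{a\ne b}\ \omega(\xi_a+\xi_b-1).$$

For $P=1$, the divergence $F$ is the total variation distance. The next lemma bounds its growth using only two of the $N$ price relatives. This is the source of the number $N-1$ in the answer.

**Lemma 4.2.** *Let $\chi=1/4$ if $0<\omega<s$, and let $\chi=0$ otherwise. Then*

$$\sum_{j\in J}\xi_j(\omega u_j-w_j)\le(\Theta+\chi)F.$$

**Proof.** Put $\kappa=1$ if $\omega>0$, and $\kappa=-1$ otherwise. Let $a$ and $b$ index the largest and second largest of the numbers $\kappa\xi_i$. With $\theta=\xi_a+\xi_b-1$, we have $\Theta=\omega\theta$. Since $\sum_iw_i\xi_i=1$, we have $\kappa(\xi_a-1)\ge0$. Thus

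$$\kappa(\theta-\xi_i)\ge\kappa(\xi_b-\xi_i)\ge0\quad(i\ne a),\qquad \theta-\xi_a=\xi_b-1. \tag{9}$$

Write $\Delta_i=v_i-w_i$, $\sigma=1-1/s$, $\pi=\sum_Jw_j\xi_j$, and

$$R(f)=\sum_{j\in J}f_j\Delta_j(\theta-\xi_j).$$

For $j\in J$, the numbers $g_j=(\lambda_j^P-1)/(\lambda_j-1)$ are nondecreasing in $\lambda_j$. They satisfy $P\le g_j\le P\lambda_j^{P-1}$ and $u_j-w_j=g_j\Delta_j$. We must prove

$$E:=P(s-1)\pi-\omega R(g)\le\chi F.$$

Direct expansion gives, for all real γ and $y$,

$$\sum_iw_i(\lambda_i-\gamma)(y-\xi_i)=\sigma-(y-1)(\gamma-1). \tag{10}$$

Let the weights $f_j\ge0$ be nondecreasing in $\lambda_j$. By (9), $\kappa R(f)\ge0$ unless $a\in J$ and $\kappa(\xi_b-1)<0$. In this *exceptional case*, we claim that

$$\kappa R(f)\ge\kappa f_aw_a\sigma. \tag{11}$$

To see this, put $X=\kappa\sum_{\lambda_i>\lambda_a}\Delta_i(\theta-\xi_i)\ge0$. Taking $\gamma=\lambda_a$ and $y=\xi_b$ in (10), and using (9), we get

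$$\kappa\sigma-\kappa(\xi_b-1)(\lambda_a-1)\le X.$$

Therefore

$$\kappa R(f)\ge f_a\big[X+\kappa w_a(\lambda_a-1)(\xi_b-1)\big]\ge f_a\big[(1-w_a)X+\kappa w_a\sigma\big],$$

which proves (11). We now consider three cases.

(i) *Suppose $\omega\le0$.* Then $s<1$ and $\kappa\sigma>0$. Hence $R(g)\le0$, also in the exceptional case, and $E\le0$.

(ii) *Suppose $\omega>0$ and $s<1$.* Then $\omega\le s$. Outside the exceptional case, $E\le0$. In the exceptional case $\pi\ge w_a$, and (11) gives

$$E\le w_a(1-s)\Big(\frac{\omega g_a}{s}-P\Big)\le\frac\omega sw_a(1-s)(g_a-P).$$

We have $g_a-P\le g_a(1-\lambda_a^{1-P})\le g_a(P-1)(\lambda_a-1)$ and $(P-1)(1-s)=s-\omega$. Thus

$$E\le\frac{\omega(s-\omega)}{s}\,g_a\Delta_a\le\chi F.$$

(iii) *Suppose $s\ge1$.* Then $\omega\ge s$ and $\sigma\ge0$. Applying the above to $f=g-P$ gives $R(g)\ge PR(\mathbf 1)$. It suffices to prove $R(\mathbf 1)\ge\pi\sigma$.

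By (10), $\sum_i\Delta_i(\theta-\xi_i)=\sigma$. The terms outside $J$ are nonpositive unless $a\notin J$ and $\xi_b<1$. Apart from that situation, we therefore have $R(\mathbf 1)\ge\sigma\ge\pi\sigma$.

If $a\notin J$ and $\xi_b<1$, use $1\le w_a\xi_a+(1-w_a)\xi_b$. For $j\in J$, it gives $1-\xi_b\le w_a(\xi_a-\xi_j)$, and hence $\theta-\xi_j\ge(1-w_a)(\xi_a-\xi_j)$. Equation (10) with $\gamma=1$ and $y=\xi_a$ gives $\sum_J\Delta_j(\xi_a-\xi_j)\ge\sigma$. So

$$R(\mathbf 1)\ge(1-w_a)\sigma\ge(1-w_a\xi_a)\sigma\ge\pi\sigma.\qquad\square$$

Now assume $N\ge3$, and put

$$\mu^*=\frac{\ln\beta-\ln\alpha}{\beta-\alpha}.$$

With $\rho=(m-1)/m\in[\frac12,1)$, we have $\alpha\beta=1+\rho(1-\rho)(1-r)^2/r>1$ and $\alpha+\beta\le r+1/r$. The logarithmic mean lies between the geometric and arithmetic means, so

$$0<1-\mu^*\le(1-r)^2.$$

We use two values of a parameter μ, always with $P=1/(1-\mu)$. For $\mu=0$, put $h_\mu=\ln(1/\alpha)$. For $\mu=\mu^*$, put $h_\mu=h$. Let $\phi(y)=y-1-\ln y\ge0$, and define

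$$Q(s,\zeta)=\ln s+1-\mu-(s-\mu)\zeta=\big[\mu(\zeta-1)-\ln\zeta\big]-\phi(s\zeta).$$

The bracket is at most $h_\mu$ on $[\alpha,\beta]$. For $\mu=0$ this is clear. For $\mu=\mu^*$, the bracket is convex and takes equal values at α and β. Averaging these values with weights $1$ and $r$ shows that they equal $h$. Consequently, for $\zeta\in[\alpha,\beta]$,

$$Q(s,\zeta)\le h_\mu,\qquad\text{and}\qquad Q(s,\zeta)\le Q(s,\alpha)\le h_\mu-\phi(s\alpha)\ \text{ if }s\ge\mu. \tag{12}$$

For a constant $\varepsilon_0\in(0,r]$, define the potential Φ by

$$G=\sum_{i<j}w_iw_j,\qquad H=\max\{F,\varepsilon_0G\},\qquad \Phi=\frac1{mP}\ln\frac{H}{u_1\cdots u_N}.$$

**Lemma 4.3.** *Let $N\ge3$ and $\mu\in\{0,\mu^*\}$. For a sufficiently small $\varepsilon_0=\varepsilon_0(N,r)$, any two members satisfy*

$$\ln\frac{p_t}{q_t}+\frac{\Phi^{t+1}-\Phi^t}{\delta}\le h_\mu+O(\delta). \tag{13}$$

*Moreover, if all $u_i\le B$, then $\Phi\ge\frac1{mP}\ln\frac{\varepsilon_0}{3B^m}$.*

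**Proof.** Quantities without a time index are evaluated at $\mathbf w^{t+1},\mathbf v^{t+1},\mathbf x^t$. By (3), $\ln(p_t/q_t)=\ln s+O(\delta)$ and

$$\ln u_i-\ln u_i^t=\delta(\omega\xi_i-1)+O\big(\delta^2(2-w_i-v_i)\big). \tag{14}$$

We first show that

$$\ln H-\ln H^t\le\delta(\Theta+\chi'-1)+O(\delta^2), \tag{15}$$

where $\chi'=\chi$ if $H=F$, and $\chi'=2\varepsilon_0/r^2$ otherwise.

Suppose $H=F$. For $j\in J$ we have $1-v_j\le1-w_j$, so $\omega\xi_j-1=O(1-w_j)$ by Lemma 3.1. Exponentiating (3) and (14), we obtain

$$H^t\ge\sum_J(u_j^t-w_j^t)\ge F-\delta\Big[\sum_J\xi_j(\omega u_j-w_j)-F\Big]-O(\delta^2)\sum_J(u_j+w_j)(1-w_j).$$

The last sum is at most $F+4G=O(H)$. Lemma 4.2 now gives (15).

Suppose instead that $F<\varepsilon_0G$. Then $|s-1|\le\sum_J\Delta_j/r\le F/(Pr)$, so $|\omega-1|\le\varepsilon_0/r$. By (3),

$$\ln G-\ln G^t\le\delta\max_{a\ne b}(\xi_a+\xi_b-2)+O(\delta^2).$$

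Since $|\xi_a+\xi_b-1|\le2/r$ and $H^t\ge\varepsilon_0G^t$, inequality (15) follows again.

Let $a,b$ attain Θ, and put

$$\zeta=\frac1m\Big(1+\sum_{i\ne a,b}\xi_i\Big).$$

Every $\xi_i$ lies in $[r,1/r]$, so $\zeta\in[\alpha,\beta]$. Subtract the sum of (14) over $i$ from (15), and use $\omega/P=s-\mu$. The left side of (13) is then at most

$$Q(s,\zeta)+\frac{\chi'}{mP}+O(\delta).$$

If $\chi'=0$, apply (12). If $H=F$ and $\chi'=1/4$, then $\mu=\mu^*$ and $\mu<s<1$. The extra term is absorbed in (12), because

$$\phi(s\alpha)\ge\phi(\alpha)\ge\frac{(1-\alpha)^2}{2}\ge\frac{(1-r)^2}{8}\ge\frac{1-\mu^*}{4m}.$$

If $F<\varepsilon_0G$, then $|s-1|\le\varepsilon_0/(Pr)$, and so $s\ge\mu$. For small $\varepsilon_0$ we also have $\phi(s\alpha)\ge\phi(\alpha)/2\ge2\varepsilon_0/r^2$. This proves (13).

Finally, choose $k$ with $w_k\le1/2$. Then $u_k\le F+w_k\le F+2G\le3H/\varepsilon_0$. If all $u_i\le B$, it follows that $u_1\cdots u_N\le3HB^m/\varepsilon_0$. □

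**Theorem 4.4.** *There are $C,\delta_0>0$, depending only on $N$ and $r$, such that for $0<\delta\le\delta_0$, every market and every two members of $\mathrm{LF}(\delta)$ have the following properties.*

*(i) If $N=2$, then $|\ln S_T(\mathbf w)-\ln S_T(\mathbf v)|\le C\delta T$ for all $T$.*

*(ii) If $N\ge3$, then for all $T$,*

$$|\ln S_T(\mathbf w)-\ln S_T(\mathbf v)|\le T\ln\frac{N-1}{1+(N-2)r}+C\Big(\delta T+\frac1\delta\Big).$$

*(iii) If $N\ge3$, then*

$$\liminf_{T\to\infty}\frac1T\ln\frac{S_T(\mathbf w)}{S_T(\mathbf v)}\le h+C\delta.$$

**Proof.** We keep the time convention of Lemma 4.3.

(i) Let $\Lambda^t=\max_i\ln(w_i^t/v_i^t)$, so that $\Lambda^t\ge0=\Lambda^0$. Let $i$ attain the maximum on day $t+1$, and let $j$ be the other stock. Then

$$s-1=\frac{(w_i-v_i)(x_i-x_j)}{\mathbf v\cdot\mathbf x},\qquad \xi_i-1=\frac{w_j(x_i-x_j)}{\mathbf w\cdot\mathbf x}.$$

Their product is nonnegative. By (3),

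$$\Lambda^{t+1}-\Lambda^t\le\delta(1-s)\xi_i+O(\delta^2)\le\delta(1-s)+O(\delta^2)\le-\delta\ln\frac{p_t}{q_t}+O(\delta^2).$$

Sum over $t$, and then exchange the members.

(ii) Take $\mu=0$. Then $u_i=v_i\le1$, so Φ is bounded below by a constant. Sum (13), and again exchange the members.

(iii) Take $\mu=\mu^*$, and call stock $i$ *active* on a given day if $u_i\le B:=\delta^{1-P}$. Since $u_i\le w_i^{1-P}$, every stock with $w_i\ge\delta$ is active. Let $k$ be the largest number of active stocks that occurs on infinitely many days. For $\delta\le1/N$, we have $k\ge1$.

If $k=N$, then $\Phi^T$ is bounded below along an infinite sequence of days. Summing (13) proves the claim.

If $k\le m$, at most $k$ stocks are active from some day on. Put

$$\Psi=-\frac1{kP}\min_{|I|=k}\sum_{i\in I}\ln u_i.$$

Then $\Psi\ge-(\ln B)/P$ on infinitely many days. For large $t$, a minimizing set $I$ on day $t+1$ contains every active stock, so $\sum_{i\notin I}w_i\le N\delta$. Hence $\max_I\xi_i\ge1-O(\delta)$ and $\min_I\xi_i\le1+O(\delta)$. As $k\le m$, the mean $\zeta=k^{-1}\sum_I\xi_i$ lies in $[\alpha-O(\delta),\beta+O(\delta)]$.

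Using this same set $I$ to bound $\Psi^t$ from below, we obtain from (14) and (12)

$$\ln\frac{p_t}{q_t}+\frac{\Psi^{t+1}-\Psi^t}{\delta}\le Q(s,\zeta)+O(\delta)\le h+O(\delta).$$

Sum this inequality up to days on which $\Psi\ge-(\ln B)/P$. □

The two bounds combine to give the main result.

**Theorem 4.5.** *Fix $N\ge2$ and $0<r<1$.*

*(i) The sustained growth gap satisfies $\lim_{\delta\to0}\Gamma_N(r,\delta)=h_N(r)$.*

*(ii) Take $\delta=2r\sqrt{2\ln N/T}$, as permitted in [3], so that all members are universal. Fix $\tau\ne\tau'$, and let $A_T$ be the supremum over markets of*

$$\frac1T\ln\frac{S_T(\mathrm{LF}_\tau(\delta))}{S_T(\mathrm{LF}_{\tau'}(\delta))}.$$

*For $N=2$, we have $A_T=O(T^{-1/2})$. For $N\ge3$,*

$$h_N(r)-o(1)\le A_T\le h_N(r)+\frac{r}{1+r}\ln\frac\beta\alpha+o(1).$$

**Proof.** For $N=2$, use Theorem 4.4(i) and the trivial bound $\Gamma_2\ge0$. For $N\ge3$, part (i) follows from Theorems 4.1 and 4.4(iii). Part (ii) follows from Theorems 4.1 and 4.4(ii), since $\delta^{-1}\ln(1/\delta)=o(T)$ and $\ln(1/\alpha)-h=\frac r{1+r}\ln(\beta/\alpha)$. □

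The two bounds in (ii) differ by at most $2r\ln(1/r)+o(1)$. Both tend to $\ln(N-1)$ when $T\to\infty$ and then $r\to0$.

## 5. Numerical analysis

Table 1 evaluates the closed formula and compares it with the bound obtained from universality. No simulation is involved.

**Table 1.** The limiting gap $h_N(r)$ per day, with the leading term of (2) in parentheses.

| $N$ | $r=0.01$ | $r=0.1$ | $r=0.5$ | $r=0.9$ |
|---|---|---|---|---|
| 2 | 0 (0.683) | 0 (0.598) | 0 (0.288) | 0 (0.0513) |
| 3 | 0.638 (1.079) | 0.389 (0.916) | 0.0566 (0.405) | 0.00139 (0.0690) |
| 4 | 1.026 (1.357) | 0.656 (1.124) | 0.100 (0.470) | 0.00246 (0.0780) |
| 5 | 1.301 (1.570) | 0.836 (1.273) | 0.127 (0.511) | 0.00312 (0.0834) |

These values are consistent with the close agreement reported in [3], because separation takes time. For any two members, $|p_t-q_t|\le\|\mathbf x^t\|\|\mathbf d^t\|$. Hence (3) gives

$$\|\mathbf d^{t+1}\|\le\big(1+\delta r^{-2}\|\mathbf x^t\|^2\big)\|\mathbf d^t\|+O(\delta^2),$$

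and therefore

$$\|\mathbf d^T\|\le C\delta^2T\exp\Big(\delta r^{-2}\sum_{t<T}\|\mathbf x^t\|^2\Big).$$

With $\delta=0.005$, $T=6460$ and daily spreads of a few percent, the exponent is small. On every market, the daily gap tends to zero with δ throughout the first $\frac12r^2\delta^{-1}\ln(1/\delta)$ days. The preparation time in Theorem 4.1 thus has the optimal order in δ.

## 6. Conclusions

We have determined the largest sustained difference in growth rate within LF(δ), for price relatives in $[r,1]$ and in the limit of small learning rate. The choice of coefficient is asymptotically irrelevant with two stocks. With three or more, it can change the growth rate by $h_N(r)$, and either end of the interval can be the better one.

The markets that attain this value are adversarial and depend on δ, so the result does not predict such gaps in observed prices. For $N\ge3$, we have also not determined the exact largest gap at a single prescribed horizon, which Theorem 4.5(ii) only bounds from both sides. Finding that value, and deciding whether a positive gap can occur in a natural stochastic market, remain open.
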